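# Learning Acceptable Lotteries via Public Proposals: How Many Must Be Tried?

Claude

*Autonomous unpublished manuscript*

## Abstract

A developer who randomizes over $m$ versions of a system seeks a lottery that minimizes a power mean of $n$ stakeholders' violations, and learns about the stakeholders only from accept/reject answers. Earlier work counts individual answers. We count the lotteries that must be tried when every stakeholder responds to each of them. For fixed $m\ge4$ and finely quantized utilities, we determine this number up to logarithmic factors, for every small additive loss $\alpha$ and every exponent $p$ of the power mean. It is $\alpha^{-2/3}$ for each fixed finite $p$, where the previous bound was $\alpha^{-2p}$. It is not monotone in $p$: it falls to $\alpha^{-1/2}$ at $p=\alpha^{-1/2}$ and then rises to $\alpha^{-1}$. Deterministic algorithms and nonadaptive algorithms need order $\alpha^{-1}$ lotteries for every $p$. For the average violation we also determine the dependence on $m$, obtaining $\tilde\Theta(m+\min\{\alpha^{-2},m^{5/3}\alpha^{-2/3}\})$. Consequently, learning while deploying has minimax regret $\tilde\Theta(mT^{2/5})$ for this objective over long horizons $T$.

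## 1 Introduction

Consider a provider that divides its translation traffic between a fast model and an accurate one. Each of its clients monitors the service with a private pass/fail test. Some tests fail when the share of the fast model is too high, and others when it is too low. Trying a new split is slow, since it must run for, say, a week before the tests are meaningful. At the end of that week, however, all verdicts arrive together. In eleven weeks, the provider can try the shares $0\%,10\%,\dots,100\%$ and locate every client's cutoff within ten percentage points. In the same time, binary search locates a single client's cutoff within $0.05$ points. With more models, the provider must also learn how each client trades them off. How many splits does it have to try to find a nearly optimal compromise?

Teh and Goldberg (2026a) gave a precise meaning to such a compromise. Each stakeholder, or *agent*, accepts the lotteries in an unknown halfspace. Her violation at a rejected lottery is its Euclidean distance from her boundary, and the goal is to minimize the power mean of the violations with exponent $p$. They charge one query for each answer of each agent, which is appropriate when the agents' attention is the scarce resource.

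In our example, the scarce resource is the trial itself. We therefore study *public proposals*, which return the answers of all agents at unit cost. It is not obvious how much the extra answers help. A proposal refines our knowledge of an agent only if it lies near her boundary, and different agents' boundaries may not meet anywhere in the simplex.

### 1.1 Our Results

We describe the model in Section 2. Simulating the algorithms of Teh and Goldberg achieves additive loss $\alpha$ with $\tilde O(\min\{nm,\,m\alpha^{-2p}\})$ proposals for fixed finite $p$. This is the best bound we know of in the literature. Their work gives no bound independent of $n$ for $p=\infty$ or for deterministic algorithms.

In Section 3, we show that the number of proposals is governed by the following function.

| Range of $p$ | $[1,\alpha^{-1/3}]$ | $[\alpha^{-1/3},\alpha^{-1/2}]$ | $[\alpha^{-1/2},\alpha^{-1}]$ | $[\alpha^{-1},\infty]$ |
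|---|---|---|---|---|
| $\Psi_p(\alpha)$ | $\alpha^{-2/3}$ | $1/(p\alpha)$ | $p$ | $1/\alpha$ |

For any number of agents, $\tilde O(m^{5/2}\Psi_p(\alpha))$ proposals suffice (Theorem 3.4), and $\tilde\Omega(\Psi_p(\alpha))$ are necessary already with four alternatives (Theorem 3.5). Thus some power means are polynomially easier to minimize than both the average and the maximum. Any rate better than $1/\alpha$ requires both randomization and adaptivity.

In Section 4, we treat the average violation and obtain bounds that match in $m$ and $\alpha$ simultaneously (Theorems 4.2 and 4.3). In Section 5, we charge each proposal its excess violation and derive the minimax regret (Corollary 5.1).

### 1.2 Related Work

Choo et al. (2026) introduced the query model and studied how to find a unanimously acceptable lottery. Their algorithms test candidate lotteries against all agents, but pay for each answer. Our objective is that of Teh and Goldberg (2026a), who elsewhere minimize the number of rejections (2026b). Ge et al. (2026) study a complementary regime in linear social choice, where each voter answers only one or two questions.

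The closest precedent for the exponent $2/3$ is due to Novak (1992). He showed that a monotone function of one variable can be integrated with error $Q^{-3/2}$ from $Q$ evaluations, whereas deterministic or nonadaptive methods achieve only $Q^{-1}$. Correcting a coarse approximation by a random sample is older still (Neyman, 1938; Bakhvalov, 1959). Our problem is multivariate, yet the exponent does not deteriorate with the dimension. The lower bound also needs a different construction, since for $m=2$ and $p=1$ bisection solves our problem.

We borrow several tools. The outer optimization uses the accuracy certificates of Nemirovski et al. (2010); see Zhang et al. (2025) for the related idea of solving variational inequalities in expectation. Our exponential-moment argument for large $p$ is in the spirit of the central condition of van Erven et al. (2015). Section 4 uses the Gaussian sign identity of one-bit compressed sensing (Plan and Vershynin, 2013). It also uses the known communication bound for finding a biased coordinate (Shamir, 2014; Braverman et al., 2016; Han et al., 2018), of which we include a short proof.

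## 2 Preliminaries

Let $N=[n]$ be the set of agents, and let $\Delta\subset\mathbb R^m$ be the simplex of lotteries over $m\ge2$ alternatives, with vertices $e_1,\dots,e_m$. We write $\|\cdot\|$ for the Euclidean norm, $z_+=\max\{z,0\}$, and $P$ for the orthogonal projection onto $\mathbf 1^\perp$.

Agent $i$ has utilities $u_i\in[0,1]^m$ and a threshold $\tau_i\in(0,1]$. All of these are multiples of a known $\varepsilon\le1/2$, where $1/\varepsilon$ is an integer. With $c_i=u_i-\tau_i\mathbf 1$, she accepts $x$ exactly when $\langle c_i,x\rangle\ge0$. Call a vector *mixed* if it has a positive and a negative coordinate. As in Corollary 4.3 of Teh and Goldberg (2026a), we assume that every $c_i$ is mixed, so that the answers determine the violations.

**Violations.** For mixed $c$, let $g(c)=-c/\|Pc\|$, and put $g_i=g(c_i)$. The violation of agent $i$ is $v_i(x)=\langle g_i,x\rangle_+$. For a nonnegative vector $a$, let $M_p(a)$ be the $p$-th root of the average of the $a_i^p$, and let $M_\infty(a)=\max_i a_i$. The objective is the convex function $V_p(x)=M_p((v_i(x))_{i\in N})$. We fix a minimizer $x^*$, write $V^*=V_p(x^*)$, and call $V_p(x)-V^*$ the *loss* of $x$.

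A mixed vector satisfies $\|c\|_\infty\le\max_jc_j-\min_jc_j\le\sqrt2\|Pc\|$, so
$$\|g(c)\|_\infty\le\sqrt2.\tag{1}$$
For mixed $c,c'$, the identity $g(c')-g(c)=g(c')(1-\|Pc'\|/\|Pc\|)+(c-c')/\|Pc\|$ then gives
$$\|g(c')-g(c)\|_\infty\le\frac{\|c'-c\|_\infty+\sqrt2\,\|P(c'-c)\|}{\|Pc\|}.\tag{2}$$

**Public proposals.** Proposing $x$ reveals the set of agents who reject it. We may write a proposal as any nonzero nonnegative vector, meaning its rescaling to a lottery. An algorithm is *$\alpha$-accurate*, for $\alpha\in(0,1/2]$, if its output has expected loss at most $\alpha$ on every instance, with any number of agents. It is *nonadaptive* if it chooses all proposals before seeing any answer.

We count proposals in the worst case and make no claims about running time. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(m/(\alpha\varepsilon))$ and nothing that depends on $n$ or $p$. Since a proposal simulates an individual query, we can use the following result.

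**Lemma 2.1** (Choo et al., 2026; see Teh and Goldberg, 2026a, Lemma 4.1). *For any chosen agent $i$, the vector $g_i$ can be found exactly with $O(m\log(1/\varepsilon))$ proposals.*

## 3 General Power Means

### 3.1 What a Census Reveals

An agent's boundary is determined by where it crosses the edges of the simplex, and the edges are the same for everyone. A grid on the edges therefore describes the whole population approximately. We call this a *census*.

**Lemma 3.1.** *For $h\in(0,1]$, there is a fixed list of $O(m^{5/2}\log(1/\varepsilon)/h)$ proposals whose answers give, for every agent $i$, a vector $\tilde g_i$ with $\tilde g_{ij}=g_{ij}e^{\theta_{ij}}$ and $|\theta_{ij}|\le h$ for all $j$. In particular, $\|\tilde g_i-g_i\|_\infty\le3h$.*

Take $h=\alpha/6$ and minimize the objective defined by the $\tilde g_i$. This is a deterministic, nonadaptive, $\alpha$-accurate algorithm with $\tilde O(m^{5/2}/\alpha)$ proposals, for every $p\in[1,\infty]$. To do better, we need to know even small violations up to a relative error.

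**Lemma 3.2.** *Suppose that the census has been run with parameter $h$, and let $x\in\Delta$ and $\beta\in(0,1)$. Then $O(m\log(1/(\beta\varepsilon))/h)$ further proposals give a set $J\subseteq N$ and positive numbers $(\tilde v_i)_{i\in J}$ with the following properties. If $i\notin J$, then $v_i(x)\le\beta$. If $i\in J$, then $v_i(x)\ge\beta\varepsilon\|g_i\|_\infty/2$ and $e^{-2h}\le\tilde v_i/v_i(x)\le e^{2h}$.*

### 3.2 An Adaptive Algorithm

We optimize with the center-of-gravity method. The following certificate form (cf. Nemirovski et al., 2010) never compares objective values.

**Lemma 3.3.** *Let $0<\beta\le M$. There is a procedure that selects at most $R=\lceil3m\ln(2M/\beta)\rceil$ lotteries $x_t$, receives after each an arbitrary vector $G_t$ with $\|G_t\|_\infty\le M$, and returns a probability vector $\xi$ such that $\sum_t\xi_t\langle G_t,x_t-y\rangle\le\beta$ for all $y\in\Delta$.*

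> **Algorithm 1** (for $p\le1/\alpha$; parameters are given in Appendix A.4).
> 1. Run the census.
> 2. At each lottery $x_t$ selected by Lemma 3.3, estimate all violations by Lemma 3.2. Sample agents according to these estimates, learn them exactly, and form an approximate gradient $G_t$.
> 3. Output $\sum_t\xi_tx_t$.

**Theorem 3.4.** *For every $p\in[1,\infty]$, there is an $\alpha$-accurate algorithm that makes $\tilde O(m^{5/2}\Psi_p(\alpha))$ proposals.*

For intuition, treat $m$ as a constant. When $p$ is small, the sample only has to estimate the error of the census. A census of cost $1/h$ and a sample of size $k$ leave error $h/\sqrt k$, and balancing the two costs gives $\alpha^{-2/3}$.

When $p$ is large, the objective curves sharply along any direction on which the most violated agents disagree. This curvature absorbs sampling noise, and $1/(p\alpha)$ agents suffice. However, they must be sampled in proportion to $v_i^p$. That requires relative precision $1/p$, and hence a census of cost $p$.

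### 3.3 Lower Bounds

All our lower bounds assume that
$$m\ge4,\qquad \alpha\le\alpha_0,\qquad \varepsilon\le\alpha^2/m,\tag{3}$$
where $\alpha_0>0$ is an absolute constant. Some restriction on $\varepsilon$ is needed, because for fixed $m$ and $\varepsilon$ there are only finitely many kinds of agent.

**Theorem 3.5.** *Assume (3), and let $p\in[1,\infty]$. Every $\alpha$-accurate algorithm makes $\Omega(\Psi_p(\alpha))$ proposals if $p\le\alpha^{-1/2}$, and $\Omega(\Psi_p(\alpha)/\log(1/\alpha))$ proposals otherwise. If it is deterministic or nonadaptive, it makes $\Omega(1/\alpha)$ proposals.*

The proof uses boundaries that are almost equally far from the optimum, so that all of them matter even for large $p$. Within the simplex they are well separated, so that a proposal is informative about at most one of them.

## 4 The Average Violation

For $p=1$, we determine the dependence on $m$ as well. A factor $\sqrt m$ in Lemma 3.1 guards against coordinate errors that all push $\|Pc_i\|$ in the same direction. A randomized grid makes these errors cancel.

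**Lemma 4.1.** *For $0<h\le m^{-1/2}$, a random list of $\tilde O(m^2/h)$ proposals gives vectors $\tilde g_i\in[-\sqrt2,\sqrt2]^m$ such that $\Pr[\|\tilde g_i-g_i\|_\infty>h]\le\alpha$ for each agent $i$.*

Algorithm 1 also draws a full sample at each of its $\tilde O(m)$ iterates. We avoid this by learning one agent per round and letting multiplicative weights average the errors across rounds.

**Theorem 4.2.** *For $p=1$, there is an $\alpha$-accurate algorithm that makes $\tilde O(m+\min\{\alpha^{-2},\,m^{5/3}\alpha^{-2/3}\})$ proposals.*

For the matching bound, we build a population in which each proposal reveals one bit about one hidden string. A good lottery identifies a coordinate in which these strings are slightly biased.

**Theorem 4.3.** *Assume (3), and let $p=1$. Every $\alpha$-accurate algorithm makes $\Omega\big(m+\min\{\alpha^{-2},\,m^{5/3}\alpha^{-2/3}\}/\log(1/\alpha)\big)$ proposals.*

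## 5 Learning While Deploying

Suppose that the developer deploys a lottery $x_t$ in each of $T$ periods and sees who rejects it. Its *regret* is $\mathbb E\sum_{t\le T}(V_p(x_t)-V^*)$. Here the hidden factors are powers of $\log(mT/\varepsilon)$.

**Corollary 5.1.** *Let $T\ge m\ge4$, let $T$ exceed an absolute constant, and let $\varepsilon\le1/(mT^2)$. For $p=1$, the minimax regret is*
$$\tilde\Theta\big(m+\min\{T^{2/3},\,mT^{2/5}\}\big).$$
*For fixed $m$ and all $p\in[1,\infty]$, it is $\tilde\Theta\big(\min\{T^{2/5},\sqrt{T/p}\}+\min\{p,\sqrt T\}\big)$.*

Exploring and then committing attains these rates. Subtler strategies do not help, because every informative proposal in our hard instances has constant loss.

## 6 Conclusion

We have determined how many lotteries must be tried to minimize aggregate violation when all agents respond to each one. Up to logarithmic factors, the bounds are tight in $\alpha$ and $p$ for fixed $m\ge4$, and in $\alpha$ and $m$ for $p=1$. For $p>1$, the optimal polynomial dependence on $m$ remains open, and our lower bounds do not cover $m\le3$. It would also be interesting to know whether the same rates can be attained when each proposal is shown to only a small part of the population.

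## References

- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters* 31, 2003.
- M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- D. Choo, P. W. Goldberg, and N. Teh. Learning unanimously acceptable lotteries via queries. arXiv:2604.17505, 2026.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. *JMLR* 16, 2015.
- L. Ge, D. Halpern, G. Kehne, and Y. Vorobeychik. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10, 1960.
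- Y. Han, A. Özgür, and T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.
- A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research* 35, 2010.
- J. Neyman. Contribution to the theory of sampling human populations. *JASA* 33, 1938.
- E. Novak. Quadrature formulas for monotone functions. *Proceedings of the AMS* 115, 1992.
- Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory* 59, 2013.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- N. Teh and P. W. Goldberg. Learning acceptable lotteries via queries: Minimizing aggregated violation distances. arXiv:2611.29555, 2026a.
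- N. Teh and P. W. Goldberg. Learning lotteries with minimal stakeholder violations from membership queries. arXiv:2610.37828, 2026b.
- B. H. Zhang et al. Expected variational inequalities. *ICML*, 2025.

## A Omitted Proofs from Section 3

The *$\rho$-grid from $t_0$* consists of $t_0,t_0e^\rho,t_0e^{2\rho},\dots$, up to the first term exceeding $1/\varepsilon$.

### A.1 Proof of Lemma 3.1

Let $\rho=h/(20\sqrt m)$. Propose every $e_j$, and every $e_j+te_l$ with $j\ne l$ and $t$ in the $\rho$-grid from $\varepsilon$.

Fix an agent with vector $c$. The pure lotteries reveal her negative coordinates; let $b$ be one of them. If $c_j\ge0$, then $c_j=0$ exactly when $e_j+\varepsilon e_b$ is rejected. Thus all signs are known. Whenever $c_jc_l<0$, the answer to $e_j+te_l$ changes at $t=|c_j/c_l|\in[\varepsilon,1/\varepsilon]$, so we know a grid interval containing this ratio.

Choose $a$ with $c_a>0$ and rescale so that $c_a=1$. A negative coordinate $-|c_j/c_a|$ is known within a factor $e^\rho$, and a positive coordinate $|c_j/c_b|\,|c_b/c_a|$ within a factor $e^{2\rho}$. By (1), the resulting estimate $\tilde c$ satisfies
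$$\|\tilde c-c\|\le3\rho\|c\|\le3\rho\sqrt{2m}\,\|Pc\|\le\tfrac h4\|Pc\|.$$
Hence $\|P\tilde c\|/\|Pc\|\in[e^{-h/2},e^{h/2}]$, and $\tilde g=g(\tilde c)$ is as required. The last claim follows from (1) and $\sqrt2(e^h-1)\le3h$. ∎

### A.2 Proof of Lemma 3.2

Propose $x+te_j$ for all $j$ and all $t$ in the $h$-grid from $\beta/2$. For agent $i$, the census gives an index $a$ with $c_{ia}>0$. She rejects $x+te_a$ exactly when $t<v_i(x)/|g_{ia}|$, and this ratio is at most $1/\varepsilon$.

Put $i$ in $J$ if she rejects at $t=\beta/2$. If $i\notin J$, then $v_i(x)\le\beta$ by (1). If $i\in J$, then $v_i(x)>\beta|g_{ia}|/2\ge\beta\varepsilon\|g_i\|_\infty/2$. Moreover, both the ratio and $|g_{ia}|$ are known within a factor $e^h$, and we let $\tilde v_i$ be the product of their estimates. ∎

### A.3 Proof of Lemma 3.3

Let $K_1=\Delta$, let $x_t$ be the centroid of $K_t$, and let $K_{t+1}=\{y\in K_t:\langle G_t,x_t-y\rangle\ge0\}$. If $PG_t=0$, stop and put all weight on $t$. Otherwise, the cut retains at most a $1-1/e$ fraction of the $(m-1)$-dimensional volume (Grünbaum, 1960).

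With $\gamma=\beta/(2M)$, we get $\mathrm{vol}(K_{R+1})<\gamma^{m-1}\mathrm{vol}(\Delta)$. So for every $y\in\Delta$, some $y'\in(1-\gamma)y+\gamma\Delta$ was cut off at some step $t$. For this step,
$$\langle G_t,x_t-y\rangle<\langle G_t,y'-y\rangle\le2\gamma M=\beta.$$
The minimax theorem now gives $\xi$. ∎

### A.4 Proof of Theorem 3.4

For $p>1/\alpha$, the census alone suffices. Otherwise, let $\beta=\alpha/15$ and $M=4/(\beta\varepsilon)$, let $R$ be as in Lemma 3.3, and let $\delta=\beta/R$. We give two estimators. At any lottery $x$, each uses fresh randomness and returns $G$ with $\|G\|_\infty\le M$ such that, with probability at least $1-3\delta$,
$$\langle G,x-x^*\rangle\ge\tfrac12\big(V_p(x)-V^*\big)-4\beta.\tag{4}$$
If (4) holds at every iterate, then Lemma 3.3 and convexity bound the loss of the output by $10\beta$. The loss never exceeds $\sqrt2$, so its expectation is at most $10\beta+3\sqrt2\beta\le\alpha$.

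Both estimators begin with Lemma 3.2. If $J=\varnothing$, then $V_p(x)\le\beta$ and $G=0$ satisfies (4). Otherwise, put
$$W=\Big(\frac1n\sum_{i\in J}v_i(x)^p\Big)^{1/p},\qquad\tilde W=\Big(\frac1n\sum_{i\in J}\tilde v_i^{\,p}\Big)^{1/p}.$$
By the triangle inequality and (1), we have $V_p(x)-\beta\le W\le\sqrt2$.

**The estimator for small $p$.** Let $h=\min\{\beta^{2/3},\sqrt{\beta/(3p)}\}$, and let $\lambda_i=\frac1n(\tilde v_i/\tilde W)^{p-1}$ for $i\in J$. Hölder's inequality gives $\sum_J\lambda_ia_i\le M_p(a)$ for every $a\in\mathbb R^n_{\ge0}$. Therefore $\Lambda=\sum_J\lambda_i\le1$, and $G^0=\sum_J\lambda_ig_i$ satisfies $\langle G^0,x^*\rangle\le V^*$.

Let $Y=v_i(x)/\tilde v_i$, where $i\in J$ is drawn in proportion to $\tilde v_i^{\,p}$. Then $\langle G^0,x\rangle=\tilde W\,\mathbb EY$ and $W=\tilde W(\mathbb EY^p)^{1/p}$. Since $|\ln Y|\le2h$, Hoeffding's lemma and Jensen's inequality give
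$$\tfrac1p\ln\mathbb EY^p\le\mathbb E\ln Y+2ph^2\le\ln\mathbb EY+2ph^2.$$
Thus $\langle G^0,x\rangle\ge W(1-2ph^2)\ge W-\beta$, and so $\langle G^0,x-x^*\rangle\ge V_p(x)-V^*-2\beta$.

Draw $k=\lceil72h^2\beta^{-2}\ln(1/\delta)\rceil$ agents $i_1,\dots,i_k$ independently in proportion to $\lambda_i$. Learn them by Lemma 2.1, and return
$$G=\sum_{i\in J}\lambda_i\tilde g_i+\frac\Lambda k\sum_{s=1}^k(g_{i_s}-\tilde g_{i_s}).$$
Then $\mathbb EG=G^0$ and $\|G\|_\infty\le8\le M$. Each $\langle g_i-\tilde g_i,x-x^*\rangle$ lies in $[-6h,6h]$. By Hoeffding's inequality, $\langle G-G^0,x-x^*\rangle\ge-\beta$ with probability at least $1-\delta$, which proves (4). The total number of proposals is
$$\tilde O\big(m^{5/2}/h+Rm(1/h+k)\big)=\tilde O\big(m^{5/2}(\alpha^{-2/3}+\sqrt{p/\alpha})\big).$$

**The estimator for large $p$.** Suppose that $p\ge p_0:=\log_2(\lceil4\ln(1/\delta)/\beta\rceil/\delta)$, and note that $2\le p_0=\tilde O(1)$. Let $h=1/(4p)$ and $k=\lceil4\ln(1/\delta)/(p\beta)\rceil$, so that $k2^{-p}\le\delta$.

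Repeatedly draw $i\in J$ in proportion to $\tilde v_i^{\,p}$, learn her exactly, and keep her with probability $e^{-1/2}(v_i(x)/\tilde v_i)^p\in[1/e,1]$. The first $k$ agents kept are independent, with distribution $\pi_i=v_i(x)^p/(nW^p)$ on $J$. If finding them takes more than $k\lceil3\ln(k/\delta)\rceil$ draws, stop and return $0$; this has probability at most $\delta$. Otherwise, return
$$G=\frac{\tilde W}k\sum_{s=1}^k\frac{g_{i_s}}{v_{i_s}(x)}.$$
We have $\langle G,x\rangle=\tilde W\le2$, and $\|G\|_\infty\le M$ by Lemma 3.2.

We claim that $\langle G,x^*\rangle\le(1+\beta)V^*\tilde W/W$, except with probability at most $2\delta$. This is clear if $V^*=0$. Otherwise, let
$$X_i=\frac{v_i(x^*)/V^*}{v_i(x)/W},\qquad\text{so that}\qquad\mathbb E_\pi X^p\le1.$$
With $\theta=(p-1)/2\ge p/4$, we have
$$e^{\theta(z-1)}\le1+\frac\theta p(z^p-1)\qquad\text{for }0\le z\le2.$$
Indeed, the two sides agree at $z=1$. The derivative of the right side minus the left has the sign of $2\ln z-(z-1)$, which is negative on $(0,1)$ and positive on $(1,2]$.

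Consequently $\mathbb E_\pi e^{\theta(\min\{X,2\}-1)}\le1$. By Markov's inequality, the sample mean of $\min\{X,2\}$ exceeds $1+\beta$ with probability at most $e^{-\theta k\beta}\le\delta$. Some sampled $X$ exceeds $2$ with probability at most $k2^{-p}\le\delta$. The claim follows, since $\langle g_i,x^*\rangle\le v_i(x^*)$.

Hence, with probability at least $1-3\delta$,
$$\langle G,x-x^*\rangle\ge\frac{\tilde W}W\big(V_p(x)-V^*-(1+\sqrt2)\beta\big).$$
As $\tilde W/W\in[e^{-1/4},e^{1/4}]$, this proves (4). The total number of proposals is $\tilde O(m^{5/2}(p+1/(p\alpha)))$.

**Choosing the estimator.** Use the first estimator if $p\le\max\{\alpha^{-1/3},p_0\}$, and the second otherwise. If $\alpha^{-1/3}<p\le p_0$, then both $p$ and $1/\alpha$ are $\tilde O(1)$. In every case, the cost is $\tilde O(m^{5/2}\Psi_p(\alpha))$. ∎

### A.5 Proof of Theorem 3.5

**Rounding.** Here and in Appendix B.3, we specify agents by real vectors $g$ with $\|Pg\|=1$, having a coordinate above $1/100$ and one below $-1/100$. To obtain a quantized agent, round each coordinate of $-g/4$ to the nearest multiple of $\varepsilon$. Call the result $c$, and set $\tau=-\min_jc_j$ and $u=c+\tau\mathbf 1$.

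This is a valid agent with $\|4c+g\|_\infty\le2\varepsilon$, so her answer is unchanged whenever $|\langle g,x\rangle|>2\varepsilon$. By (2) and (3), rounding changes every loss by at most $12\varepsilon\sqrt m\le\alpha$. It therefore suffices to show that the loss, measured before rounding, exceeds $4\alpha$ with probability at least $1/3$.

**The population.** Let $k\le1/\alpha$ be a large integer, $\eta=1/(500k)$, and $r=1/5$. For $l\in[k]$, put
$$b_l=2+l/k,\qquad w_l=\|P(e_1-b_le_2)\|=\sqrt{1+b_l^2-(b_l-1)^2/m}\in[2,4].$$
Pair $l$ has a hidden type $\sigma_l\in\{-1,0,1\}$. Writing $t=x_3-x_4$, its first agent is given by
$$\langle g,x\rangle=r+\eta(|\sigma_l|-\sigma_lt)-\sqrt{1-2\eta^2\sigma_l^2}\;\frac{x_1-b_lx_2}{w_l}.\tag{5}$$
Its second agent is obtained by exchanging $x_1$ and $x_2$. We have $\|Pg\|=1$ because $e_3-e_4$ is orthogonal to $P(e_1-b_le_2)$.

**A proposal concerns at most one pair.** Let $f_l(x)=rw_l+b_lx_2-x_1$. For every type, (5) is within $3\eta$ of $f_l(x)/w_l$. Since $2\varepsilon\le\eta$, the first agent's answer can depend on her type only if $|f_l(x)|\le16\eta$, even after rounding. Call $x$ *sensitive* for pair $l$ if this condition or its mirror image holds.

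The derivative of $w$ with respect to $b$ is $(b-(b-1)/m)/w\ge0.4$. Hence $f_{l+1}-f_l\ge0.08/k>32\eta$ on $\Delta$. Also, $|f_l(x)|\le16\eta$ forces $x_1>x_2$ and $x_1\ge1/3$. So each lottery is sensitive for at most one pair.

**The objective.** The average of (5) over the two agents of pair $l$ is at least $r+\eta(|\sigma_l|-\sigma_lt)+(x_1+x_2)/10$. By convexity,
$$V_p(x)\ge\Phi(t):=M_p\big((r+\eta(|\sigma_l|-\sigma_lt))_{l\in[k]}\big),$$
with equality if $x_1=x_2=0$. Thus $V^*=\min_{|t|\le1}\Phi(t)\le r+\eta$. A sensitive lottery has $V_p\ge V_1\ge r+1/30$, and hence loss at least $1/40$.

Below, $\hat t$ is the value of $t$ at the output, and $\kappa>0$ is a sufficiently small absolute constant.

**(a) The case $p\le\alpha^{-1/2}$.** Let $k=\lfloor\kappa\min\{\alpha^{-2/3},1/(p\alpha)\}\rfloor$. Let the types be independent uniform signs, with mean $\bar\sigma$. Suppose that the algorithm makes at most $k/10^4$ sensitive proposals, and let each of them reveal the type of its pair.

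The revealed signs form a martingale, so their sum $S_1$ satisfies $\mathbb ES_1^2\le k/10^4$. Hence $\Pr[|S_1|>\sqrt k/20]\le0.04$. Given everything observed, the remaining sum $S_2$ is symmetric and takes each value with probability at most $\sqrt{2/k}$. Its values all have the same parity, so
$$\Pr\big[|S_2|\le\sqrt k/10\big]\le(\sqrt k/10+1)\sqrt{2/k}\le0.15.$$
With probability at least $0.42-0.04>1/3$, we therefore have both $|\bar\sigma|\ge\mu:=1/(20\sqrt k)$ and $\bar\sigma\hat t\le0$.

On this event $\Phi(\hat t)\ge r+\eta$, since $M_p\ge M_1$. On the other hand, with $z=\eta t/(r+\eta)$, the inequality $1-\sigma_lz\le e^{-\sigma_lz}$ and Hoeffding's lemma give
$$\Phi(t)\le(r+\eta)\exp(-\bar\sigma z+pz^2/2).$$
Choose $z$ with the sign of $\bar\sigma$ and $|z|=\min\{\eta,\mu/p\}$, so that the exponent is at most $-\mu|z|/2$. The loss is then at least
$$\mu|z|/20=\Omega\big(\min\{k^{-3/2},1/(pk)\}\big),$$
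which exceeds $4\alpha$ by the choice of $k$.

**(b) The case $p>\alpha^{-1/2}$.** Let $k=\lfloor\kappa\min\{p,1/\alpha\}/\ln(1/\alpha)\rfloor$. One uniformly random pair gets a uniform sign $\sigma$, and all others get type $0$. Then $V^*=\Phi(\sigma)=r$.

Suppose that the algorithm makes at most $k/10$ sensitive proposals. With probability at least $0.9$, its run on the all-zero types never touches the special pair, and the actual run coincides with that run. Thus $\sigma\hat t\le0$ with probability at least $0.45$. In that event,
$$\Phi(\hat t)\ge k^{-1/p}(r+\eta)\ge r+\eta-(\ln k)/p\ge r+\eta/2>r+4\alpha.$$

**(c) Deterministic algorithms.** Let $k=\lfloor\kappa/\alpha\rfloor$, and run the algorithm on the all-zero types. If it makes at most $k/2$ proposals, give all untouched pairs a common sign $\sigma$ with $\sigma\hat t\le0$. The run is unchanged, while $V^*=r$ and $\Phi(\hat t)\ge r+\eta/2>r+4\alpha$.

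**(d) Nonadaptive algorithms.** With the same $k$, let the population consist of a single pair with uniformly random index and sign. If there are at most $k/10$ proposals, then none is sensitive for this pair with probability at least $0.9$. The answers then do not depend on the sign. So the loss is at least $\eta>4\alpha$ with probability at least $0.45$. ∎

## B Omitted Proofs from Sections 4 and 5

### B.1 Proof of Lemma 4.1

Let $\ell=\ln(4/\alpha)$ and $\rho=h/(C\sqrt\ell)$, where $C$ is a large constant. Make the proposals of Appendix A.1 with this $\rho$. For each ordered pair $(j,l)$ and each grid interval $[t',t'']$, also propose $e_j+te_l$ for two independent uniform values $t\in[t',t'']$. If $c_jc_l<0$ and $|c_j/c_l|$ lies in this interval, each such proposal gives an unbiased estimate of the ratio: report $t''$ if the ratio exceeds $t$, and $t'$ otherwise.

Fix an agent, and choose $a$ and $b$ as in Appendix A.1, rescaling so that $c_a=1$. Let $B$ be the estimate of $|c_b|$ from the deterministic grid, and put
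$$c^\circ=c+(B/|c_b|-1)\,c_+,\qquad w=\|Pc^\circ\|.$$
The formula $\|Pc\|^2=\frac1m\sum_{j<l}(c_j-c_l)^2$ shows that $\|Pc_+\|\le\|Pc\|$. Hence (1) and (2) give $\|g(c^\circ)-g(c)\|_\infty=O(\rho)$.

The negative coordinates of $c^\circ$ are $-|c_j/c_a|$, and the positive ones are $B|c_j/c_b|$. The random proposals therefore give two estimates $c'$ and $c''$ of $c^\circ$. Their $2m$ coordinate errors are independent, have mean zero, and are at most $3\rho w$ in absolute value. In particular, $\|Pc'\|\le w+3\rho\sqrt m\,w\le2w$. Now
$$\langle Pc',Pc''\rangle-w^2=\langle Pc^\circ,c'-c^\circ\rangle+\langle Pc',c''-c^\circ\rangle.$$
Apply Hoeffding's inequality to the first term, and to the second conditionally on $c'$. With probability at least $1-\alpha$, both are $O(\rho\sqrt\ell)\,w^2$ in absolute value.

On this event, $-c'/\sqrt{\langle Pc',Pc''\rangle}$ is within $O(\rho\sqrt\ell)\le h$ of $g(c)$ in every coordinate. Return this vector clipped to $[-\sqrt2,\sqrt2]^m$, or $0$ if it is undefined. ∎

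### B.2 Proof of Theorem 4.2

It suffices to achieve expected loss $O(\alpha)$ and then rescale $\alpha$. Let $J(x)$ be the set of agents who reject $x$. The vector $G(x)=\frac1n\sum_{i\in J(x)}g_i$ is a subgradient of $V_1$ at $x$. Hence the average of any lotteries $x_1,\dots,x_L$ has loss at most $\frac1L\sum_s\langle G(x_s),x_s-x^*\rangle$.

We use the standard guarantee for multiplicative weights (Beck and Teboulle, 2003). For any vectors $\ell_1,\dots,\ell_L$, step size $\gamma>0$, and lotteries $q_{sj}\propto\exp(-\gamma\sum_{s'<s}\ell_{s'j})$,
$$\sum_s\langle\ell_s,q_s-x^*\rangle\le\frac{\ln m}\gamma+\frac\gamma2\sum_s\|\ell_s\|_\infty^2.\tag{6}$$

**The case $\alpha\le m^{-5/4}$.** Apply Lemma 4.1 with $h=(m\alpha^2)^{1/3}\le m^{-1/2}$, and condition on its outcome. Let $\phi$ be the fraction of agents with $\|\tilde g_i-g_i\|_\infty>h$, and let $d_i$ be $g_i-\tilde g_i$ clipped to $[-h,h]^m$. Define
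$$\tilde G(x)=\frac1n\sum_{i\in J(x)}\tilde g_i,\qquad D(x)=\frac1n\sum_{i\in J(x)}d_i.$$
One proposal reveals $\tilde G(x)$, and $\|G(x)-\tilde G(x)-D(x)\|_\infty\le3\phi$.

Run $L=\lceil h^2\alpha^{-2}\ln m\rceil$ rounds, with $\gamma=\sqrt{(\ln m)/L}/h$. In round $s$, put $b_s(x)=h\,\mathrm{sign}(x-q_s)$, taken coordinatewise. Apply Lemma 3.3 to the vectors $\tilde G(x)+b_s(x)$ with $M=3$ and $\beta=\alpha$, and draw $x_s$ from the selected lotteries according to $\xi$. Then
$$\mathbb E\langle\tilde G(x_s)+b_s(x_s),\,x_s-x^*\rangle\le\alpha.\tag{7}$$

Next, learn a uniformly random agent $i$ exactly. Set $D_s=d_i$ if $i\in J(x_s)$ and $D_s=0$ otherwise, so that $D_s$ has conditional mean $D(x_s)$. Let $\ell_s=D_s-b_s(x_s)$. Then $\|\ell_s\|_\infty\le2h$, and the choice of $b_s$ ensures that
$$\langle\ell_s,x_s-q_s\rangle=\langle D_s,x_s-q_s\rangle-h\|x_s-q_s\|_1\le0.$$
By (6), it follows that $\sum_s\langle\ell_s,x_s-x^*\rangle\le3h\sqrt{L\ln m}\le3\alpha L$. Taking expectations and adding (7) cancels the terms $b_s$, which leaves
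$$\frac1L\sum_s\mathbb E\langle G(x_s),x_s-x^*\rangle\le4\alpha+6\phi.$$
Since $\mathbb E\phi\le\alpha$, the average of the $x_s$ has expected loss at most $10\alpha$. The number of proposals is $\tilde O(m^2/h+mL)=\tilde O(m^{5/3}\alpha^{-2/3})$.

**The case $\alpha>m^{-5/4}$.** Propose the $m$ pure lotteries once. We first show that any agent can then be measured in a random direction with $\tilde O(1)$ proposals.

Let her vector be $c$, and take $b$ with $c_b<0$. For a set $I$ of accepted alternatives, she accepts $\varepsilon e_b+\sum_{j\in I}e_j$ exactly when $c_j>0$ for some $j\in I$. So $O(\log m)$ proposals find an index $a$ with $c_a>0$. For $y\ge0$, binary search along $y+te_a$ approximates $\langle c,y\rangle/c_a$ if $y$ is rejected; this includes $y=e_b$. If $y$ is accepted, search along $y+te_b$ and multiply by $|c_b|/c_a$. Additive precision $\alpha^2$ costs $O(\log((2+\|y\|_1)/(\alpha\varepsilon)))$ proposals.

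Draw a standard Gaussian $z\in\mathbb R^m$. Apply this procedure to the positive and negative parts of $Pz$ to obtain an estimate $\hat s$ of $\mathrm{sign}\langle Pc,z\rangle$. If $\|z\|>m/\alpha$, set $\hat s=0$ instead. By (1), the Gaussian $\langle Pc,z\rangle/c_a$ has variance at least $1/2$, so $\hat s$ is wrong with probability $O(\alpha^2)$. Rotational invariance gives
$$\mathbb E\big[z\,\mathrm{sign}\langle Pc,z\rangle\big]=\sqrt{2/\pi}\;Pc/\|Pc\|.$$
By Cauchy–Schwarz, the mean of $-\sqrt{\pi/2}\,\hat sz$ is thus within $O(\alpha)$ of $Pg(c)$ in each coordinate.

In round $s$, propose $q_s$ and draw a uniformly random agent. Let $\ell_s=-\sqrt{\pi/2}\,\hat sz$ if she rejects $q_s$, and $\ell_s=0$ otherwise. The conditional mean of $\ell_s$ is within $O(\alpha)$ of $PG(q_s)$ in each coordinate, and $\mathbb E\|\ell_s\|_\infty^2=O(\log m)$. By (6) with $\gamma=L^{-1/2}$, the average of the $q_s$ has expected loss $O(\alpha+(\log m)/\sqrt L)$. Taking $L=\lceil\alpha^{-2}\ln^2m\rceil$ uses $\tilde O(m+\alpha^{-2})$ proposals. ∎

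### B.3 Proof of Theorem 4.3

**The term $m$.** Choo et al. (2026, Theorem 4.2) prove a bound of this kind for always-correct algorithms. Take one agent with $u=e_j$ for a uniformly random $j$, and a fixed threshold in $[3/4,7/8]$. Suppose that the algorithm makes at most $m/4$ proposals, and consider its run when all of them are rejected. At most $m/4+1$ indices receive weight above $1/2$ in a proposal or in the output. With probability at least $1/2$, the index $j$ is not among them. That run then occurs, and every proposal and the output have loss at least $1/4$.

For the second term, Theorem 3.5 covers $m\le8$, so assume $m\ge9$.

**The population.** Let $\alpha'=C\alpha$ for a large constant $C$, and put
$$d=\min\{\lfloor(m-1)/4\rfloor,\lfloor\alpha'^{-4/5}\rfloor\},\quad K=\lceil(d\alpha'^2)^{-1/3}\rceil,\quad k=dK,\quad\eta=\frac1{40K}.$$
For small $\alpha_0$, we have $d\ge2$, $K\ge\max\{\sqrt d,1024\}$, and $4\varepsilon\le\eta$.

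Name $4d+1$ of the coordinates of a lottery $x_0$, $y_l^\pm$, and $z_j^\pm$, for $l,j\in[d]$. For each $(l,s)\in[d]\times[K]$, there is a hidden string $\sigma^{l,s}\in\{\pm1\}^d$ and two agents, one for each choice of sign, who accept when
$$\pm(y_l^+-y_l^-)+\eta\sum_j\sigma_j^{l,s}(z_j^+-z_j^-)\ge\tau_s:=\tfrac34+5\eta s.$$
All of them have normalizer $w=\sqrt{2+2d\eta^2}\in[1,2]$. Add $2k$ agents who accept when $x_0\ge1/2$, and round as in Appendix A.5.

An answer can depend on $\sigma^{l,s}$ only if $|y_l^+-y_l^-|$ is within $2\eta$ of $\tau_s$. Call such a proposal *sensitive*. It has $|y_l^+-y_l^-|\ge3/4$, so it determines $l$, $s$, and the relevant agent. A sensitive proposal therefore reveals at most one bit about one string, and other proposals reveal nothing.

Let $\bar\sigma$ and $\bar\tau$ be the averages of the strings and of the $\tau_s$. The $y$-terms cancel within each pair, so
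$$V_1(x)\ge\frac12\Big(\frac12-x_0\Big)_++\frac1{2w}\Big(\bar\tau-\eta\sum_j\bar\sigma_j(z_j^+-z_j^-)\Big),\tag{8}$$
with equality when $x_0\ge1/2$ and all $y_l^\pm$ vanish. A sensitive proposal has $x_0\le1/4$. Comparing it with the lottery $x_0=1$ shows that its loss is at least $1/10$.

**A good lottery identifies the biased coordinate.** Let $\mu=16\sqrt{(\ln d)/k}\le1/2$. Under $\mathbb P_0$, all signs are independent and uniform. The law $\mathbb P_j$ is the same, except that coordinate $j$ of each string has mean $\mu$. We draw $j$ uniformly and the strings from $\mathbb P_j$. By Hoeffding's inequality, with probability at least $1-2d^{-7}\ge63/64$, we have $\bar\sigma_j\ge3\mu/4$ and $|\bar\sigma_{j'}|\le\mu/4$ for all $j'\ne j$.

Let $\hat\jmath$ be an index with the largest $z^+$-coordinate in the output. If $\hat\jmath\ne j$, then $z_j^+\le(1-x_0)/2$. On the event above, the sum in (8) is then at most $\frac23\bar\sigma_j(1-x_0)$. Write $\nu=(1/2-x_0)_+$ and compare with the lottery $x_0=z_j^+=1/2$. The loss is at least
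$$\frac\nu2+\frac{\eta\bar\sigma_j}{2w}\Big(\frac16-\frac{2\nu}3\Big)\ge\frac{\eta\mu}{32}=\Omega(d^{-1/2}K^{-3/2})=\Omega(\alpha'),$$
which exceeds $4\alpha$ when $C$ is large.

**Finding that coordinate takes many bits.** Suppose that the algorithm makes at most $Q=d/(100\mu^2)$ sensitive proposals, and fix its internal randomness. It is then a binary tree of depth at most $Q$. The inputs reaching a leaf form a product $\prod_aA_a$, with one set $A_a\subseteq\{\pm1\}^d$ for each string.

Let $b_a$ be the mean of $A_a$. For uniform $\sigma$, Jensen's inequality gives
$$2^{-d}|A_a|\,e^{\|b_a\|^2}\le\mathbb Ee^{\langle b_a,\sigma\rangle}\le e^{\|b_a\|^2/2}.$$
Hence $\sum_a\|b_a\|^2\le2\ln(1/\mathbb P_0(\text{leaf}))$.

Let $\Pi_j$ be the law of the leaf under $\mathbb P_j$. Its likelihood ratio with respect to $\Pi_0$ is $\prod_a(1+\mu b_{aj})$. We have $\mathbb E_0b_{aj}=0$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. Therefore
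$$\sum_{j=1}^d\mathrm{KL}(\Pi_0\,\|\,\Pi_j)\le\mu^2\,\mathbb E_0\sum_a\|b_a\|^2\le2\mu^2H(\Pi_0)\le2\mu^2Q,$$
where $H$ denotes entropy. By Pinsker's inequality, the average total variation distance between $\Pi_0$ and $\Pi_j$ is at most $\sqrt{\mu^2Q/d}=0.1$. Thus $\Pr[\hat\jmath=j]\le1/d+0.1\le0.6$, and the loss exceeds $4\alpha$ with probability above $1/3$. Finally,
$$Q=\Omega(d^2K/\ln d)=\Omega\big(\min\{\alpha^{-2},\,m^{5/3}\alpha^{-2/3}\}/\log(1/\alpha)\big).\qquad∎$$

### B.4 Proof of Corollary 5.1

For the first claim, let $\alpha=\min\{T^{-1/3},mT^{-3/5}\}$, which solves $\min\{\alpha^{-2},m^{5/3}\alpha^{-2/3}\}=\alpha T$. For the second, let $\alpha$ solve $\Psi_p(\alpha)=\alpha T$, so that
$$\alpha T=\max\big\{\min\{T^{2/5},\sqrt{T/p}\},\ \min\{p,\sqrt T\}\big\}.$$
In both cases $1/T\le\alpha\le T^{-1/3}$, so (3) holds.

For the upper bounds, run the algorithm of Theorem 4.2 or Theorem 3.4 and then deploy its output. If it makes $Q$ proposals, the regret is at most $\sqrt2Q+\alpha T$.

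For the lower bounds, use the random instances of Appendix B.3 or of cases (a) and (b) in Appendix A.5. Those proofs restrict only the number of sensitive proposals. They give a number $Q=\tilde\Omega(\alpha T)$ such that any algorithm with at most $Q$ sensitive proposals has loss above $3\alpha$, after rounding, with probability at least $1/3$. Moreover, each sensitive proposal has loss at least $1/50$ after rounding.

Take a strategy with regret at most $B$ on every instance. Stop it if it is about to exceed $Q$ sensitive proposals, and otherwise output the average of its $T$ lotteries. By Markov's inequality, it is stopped with probability at most $50B/Q$. By convexity and Markov's inequality, the average has loss above $3\alpha$ with probability at most $B/(3\alpha T)$. These two probabilities must sum to at least $1/3$, so $B=\tilde\Omega(\alpha T)$.

Finally, the single-agent instance of Appendix B.3 forces regret $\Omega(m)$ in the first $\lfloor m/4\rfloor$ periods. ∎
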